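\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Simple Deterministic Algorithm for Non-monotone Submodular Maximization under a Matroid Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximizing a non-negative submodular function over a matroid is a basic problem in combinatorial optimization. For more than a decade, deterministic algorithms for it did not get past the ratio $1/4$. In 2022, Sun, Zhang, Zhang and Zhang reached $(1+e^{-2})/4-\mathcal{O}(1/k^2)$, where $(1+e^{-2})/4=0.2838\ldots$, with $\mathcal{O}(n^2k^2)$ queries for a matroid of rank $k$ on $n$ elements. Their proof, like the later improvements, goes through the derandomization of a randomized algorithm.

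In this paper, we show that their theorem follows from ordinary local search. The best of three disjoint approximate local optima, found one after another, is a $2/7-\epsilon$ approximation and can be computed with $\mathcal{O}(nk/\epsilon)$ value queries. Since $2/7=0.2857\ldots$, this gives the theorem with a slightly larger ratio and fewer queries. The proof uses only the definitions of a submodular function and a matroid.
\end{abstract}

\section{Introduction}

Submodular functions are the set functions with diminishing marginal values. They include coverage functions, cut functions and entropy, and many selection problems ask to maximize such a function over the independent sets of a matroid.

When the function is monotone, the best possible ratio is $1-1/e$ \cite{CCPV11,NW78}. When it is only non-negative, no algorithm with polynomially many queries can beat $0.478$ \cite{GV11}. Lee et al.~\cite{LMNS09} obtained a deterministic $1/4-\epsilon$ approximation for this case by running local search twice, and Han et al.~\cite{HCCW20} obtained $1/4$ with a greedy algorithm. For a long time, all larger ratios required randomness.

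Sun et al.~\cite{SZZZ22} were the first to pass $1/4$ deterministically. Their main result \cite[Theorem 1]{SZZZ22} is a deterministic algorithm with ratio $(1+e^{-2})/4-\mathcal{O}(1/k^2)$ and query complexity $\mathcal{O}(n^2k^2)$, where $n$ is the number of elements and $k$ is the rank. It simulates the Random Greedy algorithm of \cite{BFNS14} by storing a distribution over bases, and it keeps the support small by finding an extreme point of a linear program in every iteration. The analysis solves one recurrence for the probabilities of the elements and another for the expected value. It is natural to ask how much of this is needed for the result.

\subsection{Our Contribution}

We prove the result of Sun et al.\ by adding a third round to the algorithm of Lee et al.
\begin{itemize}
\item Three rounds of local search give a deterministic $2/7-\epsilon$ approximation with $\mathcal{O}(nk/\epsilon)$ value queries (Theorem~\ref{thm:main}). For $\epsilon=10^{-3}$, the ratio exceeds $(1+e^{-2})/4$ for every $k$, and the number of queries is $\mathcal{O}(n^2k^2)$ even if independence queries are counted.
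\item The analysis adds up four instances of the standard inequality for a local optimum, which we prove in full. It involves no distributions, linear programs, recurrences, continuous extensions or rounding.
\end{itemize}
Our algorithm differs from that of \cite{SZZZ22}, and we do not address the separate results of that paper on knapsack and packing constraints. Larger deterministic ratios are known today, as Table~\ref{tab:main} shows. What we offer is a much shorter way past $0.283$.

\begin{table}[ht]
\centering
\small
\begin{tabular}{llll}
\hline
Reference & Ratio & Complexity & Method\\
\hline\hline
Lee et al.~\cite{LMNS09} & $1/4-\epsilon$ & $\mathrm{poly}(n)$ & two local searches\\
Han et al.~\cite{HCCW20} & $1/4$ & $\mathcal{O}(nk)$ & two greedy solutions\\
Sun et al.~\cite{SZZZ22} & $0.283-o(1)$ & $\mathcal{O}(n^2k^2)$ & derandomization by LP\\
Chen et al.~\cite{CNPK24} & $0.305-\epsilon$ & $\mathcal{O}_\epsilon(nk)$ & local search, then guided greedy\\
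Buchbinder and Feldman~\cite{BF25} & $1/e-\epsilon$ & $\mathcal{O}_\epsilon(n^2)$ & continuous extension, rounding\\
\hline
Theorem~\ref{thm:main} & $2/7-\epsilon$ & $\mathcal{O}(nk/\epsilon)$ & three local searches\\
\hline
\end{tabular}
\caption{Some deterministic algorithms for a non-monotone objective and a matroid. Complexity counts value queries, and $\mathcal{O}_\epsilon$ hides a factor depending only on $\epsilon$. Section~\ref{sec:related} lists more recent results.}
\label{tab:main}
\end{table}

\subsection{Related Work}
\label{sec:related}

Several deterministic algorithms have improved on the ratio of \cite{SZZZ22}. Chen et al.~\cite{CNPK24} reach $0.305-\epsilon$. They first prove a guarantee for local search, like our Lemma~\ref{lem:local}. They then use the local optimum to guide a randomized greedy procedure, analyze that procedure through recurrences, and enumerate its random choices. Buchbinder and Feldman~\cite{BF25} reach $1/e-\epsilon$ by derandomizing measured continuous greedy and pipage rounding with an extended multilinear extension. Recent preprints raise the ratio to $0.385-\epsilon$ \cite{CGLSZ26} and $0.401$ \cite{CLSZ26}. A preprint on the optimal threshold for DR-submodular maximization \cite{Thr26} also contains a deterministic matroid algorithm, based on projected ascent and rounding.

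The work closest to ours is that of Lee et al.~\cite{LMNS09}. From it we take the scheme of repeating local search on the unused elements, the inequality $2f(S)\ge f(S\cup C)+f(S\cap C)$ for a local optimum $S$, and the idea of summing it over the rounds. They use $p+1$ rounds for $p$ matroids, and hence two rounds for one matroid. Increasing the number of rounds, at the price of accounting for the optimal elements that earlier rounds removed, is also the idea behind the Repeated Greedy algorithm of Feldman et al.~\cite{FHK17}, which builds on \cite{GRST10}. Our observation, which we have not found in the literature, is that a third round of local search already yields $2/7$ for one matroid.

The local search subroutine is assembled from known ideas. Scoring swaps by marginal values appears in \cite{BF24,CNPK24,TMF24}, and our additive error guarantee has the form used in \cite{BF24}. Running a fixed number of steps and keeping the iterate with the smallest gap is familiar from the non-convex Frank--Wolfe method \cite{Lac16}. Lemma~\ref{lem:linear} is a standard consequence of Brualdi's exchange theorem \cite{Bru69}, but we prove it directly.

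\subsection{Organization}

Section~\ref{sec:pre} fixes the definitions and notation. Section~\ref{sec:matroid} contains the algorithm and its complete analysis. Section~\ref{sec:conclusion} closes with two questions.

\section{Preliminaries}
\label{sec:pre}

Let $N$ be a set of $n$ elements. We write $S+u$ for $S\cup\{u\}$ and $S-u$ for $S\setminus\{u\}$. For weights $w$ on the elements, $w(S)=\sum_{u\in S}w(u)$.

\begin{definition}[Submodular Function]
A function $f:2^N\to\mathbb{R}$ is submodular if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq N$.
\end{definition}

Let $f(u\mid S)=f(S+u)-f(S)$. The definition gives $f(u\mid S)\ge f(u\mid T)$ whenever $S\subseteq T$ and $u\notin T$. If $f$ is non-negative, it also gives \emph{subadditivity}: $f(S)+f(T)\ge f(S\cup T)$.

\begin{definition}[Matroid]
A matroid on $N$ is a non-empty family $\mathcal{I}\subseteq 2^N$ of \emph{independent} sets that is closed under taking subsets and allows \emph{augmentation}: if $S,T\in\mathcal{I}$ and $|S|<|T|$, then $S+u\in\mathcal{I}$ for some $u\in T\setminus S$. Its rank $k$ is the largest size of an independent set.
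\end{definition}

Our problem is to maximize a non-negative submodular function $f$ over a matroid $\mathcal{I}$ of rank $k\ge1$. We fix an optimal solution $O$. A \emph{value query} returns $f(S)$, and an \emph{independence query} tells whether $S\in\mathcal{I}$. The rank can be found greedily with $n$ independence queries. All ties are broken by a fixed rule.

\section{Deterministic Approximation for Matroid Constraint}
\label{sec:matroid}

Section~\ref{sec:local} shows how to find one approximate local optimum. Section~\ref{sec:main} combines three of them.

\subsection{The Local Search Algorithm}
\label{sec:local}

Let $X\subseteq N$ be the set of available elements, and let $d(S,T)=\max\{|S\setminus T|,|T\setminus S|\}$. A \emph{neighbor} of an independent set $S\subseteq X$ is an independent set $T\subseteq X$ with $d(S,T)\le1$. Thus $T$ is $S$ itself, or arises from $S$ by one addition, deletion or swap.

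Algorithm~\ref{alg:local} weighs every element by its current marginal value and moves to the heaviest neighbor. After a fixed number of steps, it returns the set at which the least improvement was available.

\begin{algorithm}[ht]
\caption{Local-Search}
\label{alg:local}
\begin{algorithmic}[1]
\State \textbf{Input} $X\subseteq N$ and $\epsilon\in(0,1)$.
\State $A_0\gets\emptyset$, $L\gets\lceil k/\epsilon\rceil$.
\For{$i=0$ to $L-1$}
\State $w_i(u)\gets f(A_i+u)-f(A_i-u)$ for every $u\in X$.
\State $A_{i+1}\gets$ a neighbor $T$ of $A_i$ that maximizes $w_i(T)$.
\State $\delta_i\gets w_i(A_{i+1})-w_i(A_i)$.
\EndFor
\State \Return $A_j$, where $j\in\{0,\ldots,L-1\}$ minimizes $\delta_j$.
\end{algorithmic}
\end{algorithm}

The first lemma says that, for linear weights, a set that is nearly the heaviest among its neighbors is nearly the heaviest overall.

\begin{lemma}
\label{lem:linear}
Let $w:X\to\mathbb{R}$ and $\delta\ge0$. Let $S\subseteq X$ be an independent set such that $w(T)-w(S)\le\delta$ for every neighbor $T$ of $S$. Then $w(C)-w(S)\le k\delta$ for every independent $C\subseteq X$.
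\end{lemma}

\begin{proof}
Given $C\neq S$, we find an independent $C'\subseteq X$ with $d(S,C')=d(S,C)-1$ and $w(C)-w(C')\le\delta$. This suffices, since $d(S,C)\le k$ such steps lead from $C$ to $S$.

\textbf{Case} $|C|>|S|$. Some $u\in C\setminus S$ has $S+u\in\mathcal{I}$, and hence $w(u)\le\delta$. Take $C'=C-u$.

\textbf{Case} $|C|<|S|$. Some $v\in S\setminus C$ has $C+v\in\mathcal{I}$. Since $S-v$ is a neighbor of $S$, we have $-w(v)\le\delta$. Take $C'=C+v$.

\textbf{Case} $|C|=|S|$. Let $v$ be a lightest element of $S\setminus C$. Augmenting $S-v$ from $C$ gives $u\in C\setminus S$ with $S-v+u\in\mathcal{I}$. Augmenting $C-u$ from $S$ gives $v'\in S\setminus C$ with $C'=C-u+v'\in\mathcal{I}$. Then $w(C)-w(C')=w(u)-w(v')\le w(u)-w(v)\le\delta$.
\end{proof}

The second lemma is the local optimum inequality of \cite{LMNS09}, with an additive error.

\begin{lemma}
\label{lem:local}
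Algorithm~\ref{alg:local} returns an independent set $S\subseteq X$ such that, for every independent $C\subseteq X$,
\[ 2f(S)+\epsilon f(O)\ge f(S\cup C)+f(S\cap C). \]
\end{lemma}

\begin{proof}
Every step satisfies $f(A_{i+1})-f(A_i)\ge\delta_i$. If the step is not a swap, the two sides are equal by the definition of $w_i$. If it swaps $v\in A_i$ for $u\notin A_i$, submodularity gives
\[ f(A_{i+1})-f(A_i)=f(u\mid A_i-v)-w_i(v)\ge w_i(u)-w_i(v)=\delta_i. \]
Summing over the steps, $L\delta_j\le f(A_L)-f(A_0)\le f(O)$. Hence $k\delta_j\le\epsilon f(O)$. Also $\delta_j\ge0$, because $A_j$ is its own neighbor.

Let $S=A_j$. Add the elements of $C\setminus S$ to $S$ one at a time, and likewise add those of $S\setminus C$ to $S\cap C$. By submodularity,
\[ f(S\cup C)-f(S)\le w_j(C\setminus S)\qquad\text{and}\qquad f(S)-f(S\cap C)\ge w_j(S\setminus C). \]
Subtracting the second bound from the first,
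\[ f(S\cup C)+f(S\cap C)-2f(S)\le w_j(C)-w_j(S)\le k\delta_j\le\epsilon f(O). \]
The middle inequality is Lemma~\ref{lem:linear}, which applies because $A_{j+1}$ is a heaviest neighbor of $S$.
\end{proof}

\subsection{The Main Algorithm for Matroid Constraint}
\label{sec:main}

A single local optimum $S$ may be poor, because $f(S\cup O)$ may be far below $f(O)$. For three disjoint sets, however, the average of the values $f(S_i\cup O)$ is at least $\frac23 f(O)$. Algorithm~\ref{alg:main} therefore computes three disjoint approximate local optima. The later rounds cannot use the elements of $O$ taken by the earlier ones, and the term $f(S\cap C)$ in Lemma~\ref{lem:local} pays for this loss.

\begin{algorithm}[ht]
\caption{Triple Local Search for Matroid}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input} $N$, $f$, $\mathcal{I}$ and $\epsilon\in(0,1)$.
\State $S_1\gets\mbox{Local-Search}(N,\epsilon)$.
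\State $S_2\gets\mbox{Local-Search}(N\setminus S_1,\epsilon)$.
\State $S_3\gets\mbox{Local-Search}(N\setminus(S_1\cup S_2),\epsilon)$.
\State \Return a set $S^*\in\{S_1,S_2,S_3\}$ of largest value.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Algorithm~\ref{alg:main} is deterministic and returns an independent set of value at least $(2/7-\epsilon)f(O)$. It makes $\mathcal{O}(nk/\epsilon)$ value queries and $\mathcal{O}(nk^2/\epsilon)$ independence queries. In particular, for $\epsilon=10^{-3}$ its ratio exceeds $(1+e^{-2})/4$, and it makes $\mathcal{O}(nk^2)$ queries in all.
\end{theorem}

\begin{proof}
The sets $S_1,S_2,S_3$ are independent and pairwise disjoint. Let $O_1=O\cap S_1$ and $O_2=O\cap S_2$. We apply Lemma~\ref{lem:local} four times. Each time, $C$ is a subset of $O$ that is available in the round concerned:
\begin{align*}
2f(S_1)+\epsilon f(O)&\ge f(S_1\cup O)+f(O_1) && (C=O),\\
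f(S_1)+\epsilon f(O)&\ge f(O_1) && (C=O_1),\\
2f(S_2)+\epsilon f(O)&\ge f\bigl(S_2\cup(O\setminus O_1)\bigr)+f(O_2) && (C=O\setminus O_1),\\
2f(S_3)+\epsilon f(O)&\ge f\bigl(S_3\cup(O\setminus(O_1\cup O_2))\bigr) && (C=O\setminus(O_1\cup O_2)).
\end{align*}
In the second line we cancelled $f(S_1\cup O_1)=f(S_1)$, and in the fourth we dropped $f(S_3\cap C)\ge0$. Adding the four lines,
\begin{align*}
7f(S^*)+4\epsilon f(O)
&\ge f(S_1\cup O)+\Bigl[f\bigl(S_2\cup(O\setminus O_1)\bigr)+f(O_1)\Bigr]\\
&\qquad+\Bigl[f\bigl(S_3\cup(O\setminus(O_1\cup O_2))\bigr)+f(O_1)+f(O_2)\Bigr]\\
&\ge f(S_1\cup O)+f(S_2\cup O)+f(S_3\cup O)\\
&\ge f(O)+f(S_1\cup S_2\cup O)+f(S_3\cup O)\\
&\ge 2f(O)+f(S_1\cup S_2\cup S_3\cup O).
\end{align*}
The second inequality is subadditivity inside each bracket. The third and fourth each apply submodularity to two sets whose intersection is $O$. As $f$ is non-negative, we obtain
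\[ f(S^*)\ge\frac{2-4\epsilon}{7}\,f(O)\ge\Bigl(\frac27-\epsilon\Bigr)f(O). \]
For $\epsilon=10^{-3}$, we have $2/7-\epsilon>0.284>(1+e^{-2})/4$.

It remains to count the queries. There are $3\lceil k/\epsilon\rceil$ steps of local search. Each computes its weights with at most $n+1$ value queries, and tests at most $(n+1)(k+1)$ candidate neighbors for independence.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have shown that three rounds of local search give a deterministic $2/7-\epsilon$ approximation over a matroid. Hence the guarantee of Sun et al.\ can be reached without derandomizing anything.

We leave two questions. Can the ratio $1/e-\epsilon$ be obtained deterministically by an argument of similar length? And since the proof of Theorem~\ref{thm:main} uses augmentation only through Lemma~\ref{lem:local}, for which other down-closed constraints can a set with that guarantee be found efficiently and deterministically?

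\end{document}
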